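# How Many Outliers Can Metric Clustering From Triplet Comparisons Tolerate?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tatli and Vinayak cluster users by applying a nuclear norm program with regularizer $\lambda$ to noisy, incomplete answers to triplet queries. We determine how many outliers are needed to alter the answers that this program returns for the clusters. Consider large, well separated clusters, fixed positive observation and noise rates, and comparable numbers of users and triplets, $n$ in total. For $\lambda$ between their lower threshold and a small multiple of $n$, exact recovery of two clusters breaks down at $\Theta(\lambda^2/n)$ outliers. For three clusters, one outlier can suffice. For $n^{3/4}\ll\lambda\ll n$, the number of outliers needed to reverse an answer of one of two clusters is asymptotically half the expected voting margin of the smaller cluster. For three clusters it drops to $\Theta(n^2/\lambda^2)$ in the worst case. Finally, when the number of triplets is a large multiple of the squared number of users, we give three metrics in the plane for which one ordinary user with a fourth metric reverses an answer of an entire cluster. This holds throughout a window of regularizers in which the program succeeds without that user.**

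***Index Terms*—metric learning, clustering, outliers, breakdown point, low-rank matrix recovery**

## I. Introduction

People who share a notion of distance give the same answer, up to noise, when asked which of two items is closer to a third. A population with a few such notions therefore has a user-triplet matrix of low rank. Tatli and Vinayak [1] recover this matrix by a box-constrained nuclear norm program, building on work in biclustering [2], [3]. They prove exact recovery of two clusters for a window of regularizers, and give conditions under which one outlier merges with one cluster. Outliers are harmless if the rows of the clusters are unchanged, because those rows are what is passed on to metric learning. They leave open what happens with several related outliers or with more clusters.

Related programs suggest that many outliers should be harmless. A semidefinite program for dense block models keeps the inlier blocks exact under a small constant fraction of arbitrary nodes [4]; see also [5]. Steinhardt, Valiant and Charikar [6] bound the average error that adversarial raters cause in a nuclear-norm-constrained program. Unbounded corrupted columns can ruin ordinary matrix completion, which has motivated additional penalties [7], [8]. None of these results gives an entrywise guarantee or a breakdown point for the program of [1], where each user's input is bounded.

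**Our Contributions.** For large, well separated clusters and comparable numbers of users and triplets, we find the smallest number of outliers that can cause each of two kinds of damage. Below, $m_0$ is the smallest cluster size and $\mu m_0$ is that cluster's expected voting margin.

| Damage | Range of $\lambda$ | Two clusters | Three clusters, worst case |
|---|---|---|---|
| Cluster rows are not exact | $\Sigma_{\rm succ}\le\lambda\le cn$ | $\Theta(\lambda^2/n)$ | $1$ |
| Most of a cluster gets the wrong sign on some triplet | $n^{3/4}\ll\lambda\ll n$ | $(\frac12+o(1))\mu m_0$ | $\Theta(n^2/\lambda^2)$ |

The examples share one mechanism. The outliers create a linear relation among the rows that holds on all but a few triplets. The program may extend the relation to those triplets, and the box constraints on the outliers then push a cluster off its answer. Otherwise it pays for a new singular direction, through which the cluster's own noise enters the output.

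Our dual certificates are of the kind used in [1]–[3], [9]. The device of first solving the program with the inlier part constrained comes from [4], [7], and [6] likewise bounds the influence of adversaries through a Lagrange multiplier.

Section II gives the model and Section III the results. Section IV realizes the examples by metrics, and Section V contains the proofs.

## II. Modeling Metric Clustering With Outliers

### A. Problem Setting and Assumptions

There are $T$ triplets and $m$ inliers, and $n=m+T$. The inliers form $K$ clusters of sizes $m_1,\dots,m_K$, the smallest being $m_0$. Cluster $a$ has true answers $y_a\in\{\pm1\}^T$. These are the rows of a $K\times T$ matrix $Y$, and $L^*$ is the $m\times T$ matrix of all inliers' true answers. We fix $K$, $r\in(0,1]$, $q\in(0,\frac12)$ and $\kappa>0$.

**A1.** (*Partial observations*) Each entry of $L^*$ is observed independently with probability $r$. Missing entries are recorded as $0$.

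**A2.** (*Noisy answers*) Each observed entry is flipped independently with probability $q$.

**A3.** (*Large, separated clusters*) $m_0\ge\kappa m$ and $YY^\top\succeq\kappa TI$.

**A4.** (*Comparable dimensions*) $\kappa m\le T\le m/\kappa$.

A1 and A2 are from [1]. For $K=2$, the second part of A3 says that the matched triplets $\mathcal T_m$ and the mismatched triplets $\mathcal T_{mm}$ each number at least $\kappa T/2$. We assume A1–A4 unless stated otherwise.

There are also $k\le m$ outliers, with responses $B\in\{-1,0,1\}^{k\times T}$. The observation matrix is $A=[A_{\rm in};B]$. In our guarantees $B$ is arbitrary. In our examples each outlier has a deterministic row of true answers. A *noisy* outlier reports it according to A1 and A2, as in [1], and an *error-free* outlier reports it exactly.

### B. Optimization Approach

The program of [1] is
$$\text{minimize}\quad f(L)=\lambda\|L\|_*-\langle A,L\rangle\qquad\text{subject to}\quad |L_{ij}|\le1\ \text{ for all } i,j.\tag{1}$$
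We write $L=[L_{\rm in};L_{\rm out}]$ and call $L$ *exact* if $L_{\rm in}=L^*$. The simulations in [1] take the sign of the output, so we also study the size of the entrywise error.

### C. Key Quantities and Additional Notation

- The signal per entry is $\mu=r(1-2q)$, and the noise variance is $\sigma^2=r-\mu^2$.
- The lower threshold of [1] is $\Sigma_{\rm succ}=2\sigma\sqrt n$.
- The upper threshold of [1] has order $\sqrt{mT}$ under A3. We work in the window
$$\Sigma_{\rm succ}\le\lambda\le c\sqrt{mT}.\tag{2}$$

The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants, depending only on the fixed parameters. "With high probability" (w.h.p.) refers to $n\to\infty$. We use $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. For a set $F$ of columns, $M_F$ is the corresponding submatrix of $M$.

## III. Main Results

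We begin with a baseline that follows from the standard certificate.

**Proposition 1.** *Replace A4 by $\min\{m,T\}/\log n\to\infty$, and assume (2). W.h.p., $L^*$ is the unique minimizer without outliers, and with any $k$ outliers every minimizer satisfies $\|L_{\rm in}-L^*\|_1\le2kT/\mu$.*

### A. Three clusters and few outliers

Consider the following true answers. The triplets of type IV form a set $J$, and the others are split as evenly as possible among types I–III.

| | Size | I | II | III | IV |
|---|---|---|---|---|---|
| Cluster 1 | $m/5$ | + | + | − | + |
| Cluster 2 | $2m/5$ | + | − | + | + |
| Cluster 3 | $2m/5$ | + | + | + | − |
| Outliers | $k$ | + | − | − | + |

The $3\times3$ block of cluster answers on types I–III has smallest singular value $1$. Hence A3 holds with $\kappa=1/5$ when $|J|\le T/4$ and $T$ is large.

**Theorem III.1 (Reversal of a cluster).** *Replace A4 by $\min\{m,T\}/\log n\to\infty$, and assume (2). Let the outliers above be noisy or error-free, and suppose that*
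$$1\le|J|\le c\,k\lambda^2/m^2 .$$
*Then w.h.p. (1) has a unique minimizer. It gives every member of cluster 1 the wrong answer $-1$ on every triplet in $J$, and it equals the true answers elsewhere.*

If $T\ge Cm^2$, we may take $k=|J|=1$ throughout (2). One user who obeys the model of [1] then reverses an answer of $m/5$ others, although that user's metric agrees with theirs on the triplet in question. When $\lambda\asymp\sqrt{mT}$ and $kT\ge Cm$, the theorem also shows that the error bound in Proposition 1 has the right order.

Under A4, one outlier still prevents exact recovery.

**Theorem III.2 (One outlier).** *In the population above, let $|J|=1$ and let there be one error-free outlier. W.h.p., no minimizer is exact for any $0<\lambda\le cn$.*

### B. Conditions for success and failure of exact recovery

**Theorem III.3 (Breakdown of exact recovery).** *Assume (2).*

1. *If $K\le2$, then w.h.p. every minimizer is exact, for every $B$ with $k\le c\lambda^2/n$.*
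2. *For every $K$ and $Y$, there are at most $C\lambda^2/n$ error-free outliers, with three distinct rows, for which w.h.p. no minimizer is exact.*

At $\lambda\asymp\Sigma_{\rm succ}$, a bounded number of outliers therefore alters even a single cluster. This outcome differs from the merging and separation outcomes discussed in [1, Sec. III-B].

### C. Conditions for success and failure after rounding

**Theorem III.4 (Entrywise error).** *Fix $\delta>0$, and let $\lambda\le cn$ and $\lambda/n^{3/4}\to\infty$. W.h.p., for every $k\ge1$, every $B$ and every minimizer $L$, all but $C\delta^{-2}(n/\lambda)^4$ inliers $i$ satisfy*
$$\max_j|L_{ij}-L^*_{ij}|\le\delta+\begin{cases}\dfrac{2k}{\mu m_0}+\dfrac{C\lambda}{n}&\text{if }K\le2,\\[2mm] \dfrac{C\lambda\sqrt k}{n}&\text{for every }K.\end{cases}$$
*If also $\lambda=\Omega(n)$ and $B$ is independent of $A_{\rm in}$, then w.h.p. there are no exceptional inliers.*

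The number of exceptions is $o(n)$. The second bound keeps the remaining signs correct for $k\le cn^2/\lambda^2$, and Theorem III.1 shows that this order is optimal for three clusters. In the first bound, even the constant $2$ is optimal.

**Theorem III.5 (Sharpness for two clusters).** *Let $K=2$, fix $0<\beta<\alpha\le1$, and let $C\sqrt n\le\lambda\le cn$ and $k\ge\alpha\mu m_0$. For every triplet $j$, there are $k$ error-free outliers such that w.h.p. the minimizer is unique and*
$$|L_{ij}-L^*_{ij}|\ge2\beta\quad\text{for every member $i$ of a smallest cluster.}$$
*The same holds with noisy outliers if $k\ge\alpha m_0$.*

**Remark 1.** Let $K=2$, fix $\epsilon>0$, and let $\lambda/n$ be a sufficiently small constant. Then w.h.p. $\operatorname{sign}(L_{\rm in})=L^*$ against any $(\frac12-\epsilon)\mu m_0$ outliers chosen independently of the noise, while $(\frac12+\epsilon)\mu m_0$ outliers can reverse any chosen answer of a smallest cluster. By comparison, a majority vote within a known cluster survives the inclusion of $(1-\epsilon)\mu m_0$ outliers.

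## IV. Realizing the Examples by Metrics

As in [1], a metric $M$ answers $+1$ on $(x_a,x_b,x_c)$ when $\|x_a-x_b\|_M>\|x_a-x_c\|_M$. Its answer on $(0,u+v,u-v)$ is thus the sign of $u^\top Mv$. The population of Section III-A arises in the plane from
$$M_1=\begin{pmatrix}3&0\\0&1\end{pmatrix},\quad M_2=\begin{pmatrix}1&0\\0&3\end{pmatrix},\quad M_3=\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad M_{\rm out}=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$

| Type | $u$ | $v$ | $u^\top Mv$ for the four metrics |
|---|---|---|---|
| I | $(2,0)$ | $(1,0)$ | $6,\ 2,\ 4,\ 4$ |
| II | $(1,2)$ | $(2,-1)$ | $4,\ -4,\ 3,\ -3$ |
| III | $(2,1)$ | $(-1,2)$ | $-4,\ 4,\ 3,\ -3$ |
| IV | $(1,-4)$ | $(4,-1)$ | $16,\ 16,\ -1,\ 33$ |

Small perturbations give any number of distinct triplets of each type.

More generally, a sign matrix with $d$ distinct rows is realized in $\mathbb R^d$ by $M_a=I+d\,e_ae_a^\top$. For a column $s\in\{\pm1\}^d$, use the triplet $(0,(\mathbf 1+s)/2,(\mathbf 1-s)/2)$. The difference of squared distances is $\sum_bs_b+ds_a$, which has the sign of $s_a$. All our examples therefore arise from metrics in bounded dimension, for a suitable choice of items.

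## V. Proofs

### A. Preliminaries

Let $L=USV^\top$ be a compact singular value decomposition, and put $R=VSV^\top$. The subgradients of the nuclear norm at $L$ are the matrices $G=UV^\top+W$ with $U^\top W=0$, $WV=0$ and $\|W\|\le1$ [10]. Each satisfies
$$\|G\|\le1,\qquad G^\top L=R,\qquad L=GR,\qquad GL^\top=USU^\top.\tag{3}$$

Call $\Gamma$ *aligned* with a feasible $L$ if $\Gamma_{ij}L_{ij}=|\Gamma_{ij}|$ for all $i,j$. Equivalently, $\Gamma_{ij}(v-L_{ij})\le0$ for all $v\in[-1,1]$. A feasible $L$ is a minimizer exactly when $A-\lambda G$ is aligned with it for some subgradient $G$. If some entries are frozen, alignment is required only on the others.

Suppose that $A=\lambda UV^\top+W+\Gamma$, where $U^\top W=0$, $WV=0$ and $\Gamma$ is aligned with $L$. The subgradient inequality gives, for every feasible $L'$,
$$f(L')-f(L)\ge(\lambda-\|W\|)\,\|(I-UU^\top)L'(I-VV^\top)\|_*+\sum_{i,j}|\Gamma_{ij}|\,|L'_{ij}-L_{ij}|.\tag{4}$$

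We use two further facts.

**(F1)** Row $i$ of $U$ is a fixed linear function of row $i$ of $L$. A row that occurs $a$ times in $L$ thus gives $a$ equal rows of $U$, and of $UV^\top$, each of norm at most $a^{-1/2}$. The same holds for columns and $V$. If row $i$ occurs $a$ times and column $j$ occurs $b$ times, then $|(UV^\top)_{ij}|\le(ab)^{-1/2}$.

**(F2)** If row $o$ of $L$ is outside the span of the other rows, then $e_o$ lies in the column space of $L$. Row $o$ of every subgradient then equals row $o$ of $UV^\top$, which is a unit vector in the row space of $L$.

Let $Z$ be the centered noise matrix. It includes the outlier rows in Section V-B, and only the inlier rows elsewhere. An $m'\times T$ matrix with independent, centered, uniformly bounded entries of variance at most $\sigma^2$ has norm at most $(1+o(1))\sigma(\sqrt{m'}+\sqrt T)$ w.h.p. [11, Sec. 4]. Since $m'\le2m$ and $\sqrt{2m}+\sqrt T\le\sqrt{3n}$, w.h.p.
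$$\|Z\|\le0.9\,\Sigma_{\rm succ}.\tag{5}$$
Let $P_1,P_2$ be deterministic orthogonal projections with diagonal entries $O(1/m)$ and $O(1/T)$, respectively. Hoeffding's inequality and a union bound give, w.h.p.,
$$\|P_1Z\|_\infty+\|ZP_2\|_\infty+\|P_1ZP_2\|_\infty=o(1).\tag{6}$$

Negating a row or column of $A$ negates it in every minimizer. We may therefore assume $y_1=\mathbf 1$ when convenient.

### B. Proofs of Proposition 1 and Theorems III.1 and III.5

In this subsection, A4 is needed only for Theorem III.5. Suppose the users form a bounded number of groups, each with a common expected row. Group $a$ has $N_a$ members, and $N_0=\min_aN_a$. Split the columns into $F$ and $J$. Let $\hat L=USV^\top$ be deterministic and feasible, with common row $\hat L_a$ on group $a$, and assume the following.

1. On $F$, the matrix $\hat L$ consists of the users' true answers.
2. Every row is a combination, with bounded coefficients, of the rows of groups of size $\Omega(m)$. Every column is such a combination of the distinct columns that occur $\Omega(T)$ times in $F$.
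3. $\sum_a\nu_a\hat L_a=0$ for a bounded vector $\nu$, possibly zero.

Put $\eta=UU^\top Z-\lambda UV^\top$. Its columns are constant on groups. By (F1) and condition 2, the rows of $U$ and $V$ have norms $O(m^{-1/2})$ and $O(T^{-1/2})$. Hence (6) gives $\|\eta\|_\infty\le C\lambda/\sqrt{mT}+o(1)$, which can be made as small as we wish through the constant in (2).

**Lemma 1.** *Assume (2) and $|J|\le cN_0\lambda^2/m^2$. W.h.p. the following holds. Suppose that for each $j\in J$ there is $\phi_j\in[0,2m]$ such that*
$$\Gamma_{aj}=\mathbb EA_{aj}+\eta_{aj}-\phi_j\nu_a/N_a\tag{7}$$
*is nonzero with $\operatorname{sign}\Gamma_{aj}=\hat L_{aj}$ for every group $a$, except that it may vanish for one group with $\nu_a\ne0$. Then $\hat L$ is the unique minimizer, and $f(L)-f(\hat L)\ge\frac\mu2\|L_F-\hat L_F\|_1$ for all feasible $L$.*

*Proof:* Averaging over repeated columns gives $\hat L_J=\hat L_F\Phi$ with $\|\Phi\|_\infty\le C/T$. Let $\tilde\nu$ equal $\nu_a/N_a$ on group $a$, so that $U^\top\tilde\nu=0$. Let $\Pi$ project onto the row space of $\hat L_F$. Its diagonal is $O(1/T)$ by (F1). Define
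$$W_J=(I-UU^\top)Z_J+\tilde\nu\phi^\top,\qquad W_F=(I-UU^\top)Z_F(I-\Pi)-W_J\Phi^\top.$$
Then $U^\top W=0$ and $W\hat L^\top=0$. The assumption on $|J|$ gives
$$\|\tilde\nu\|\|\phi\|\le Cm\sqrt{|J|/N_0}\le C\sqrt c\,\lambda,\qquad\|\Phi\|\le C\sqrt{|J|/T}\le C\sqrt c.$$
By (5), $\|W\|\le(\|Z\|+\|\tilde\nu\|\|\phi\|)(1+\|\Phi\|)<\lambda$.

Set $\Gamma=A-\lambda UV^\top-W$. On $J$ this is (7), and
$$\Gamma_F=\mathbb EA_F+\eta_F+(I-UU^\top)Z_F\Pi+W_J\Phi^\top.$$
The third term has entries $o(1)$. Since $\|W_J\|_\infty\le Cm/N_0$, the last has entries at most $C|J|m/(N_0T)\le Cc$. Thus $\Gamma_{ij}\hat L_{ij}\ge\mu/2$ on $F$, and (4) gives optimality and the stated inequality.

If $\hat L+X$ is also a minimizer, then (4) shows that $X$ vanishes wherever $\Gamma\neq0$, and that the rows of $(I-UU^\top)X$ lie in the row space of $\hat L$. These rows vanish on $F$, so they vanish on $J$ as well. Each column of $X$ is therefore constant on groups and satisfies the relation $\nu$. It vanishes except possibly on one group with $\nu_a\ne0$, so it is zero. ∎

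*Proof of Proposition 1:* Columns of $Y$ that occur fewer than $\kappa T/(K2^{K+1})$ times contribute at most $\kappa T/2$ in norm to $YY^\top$. The other columns therefore span $\mathbb R^K$. There are finitely many possible sets of such sign vectors, so condition 2 holds. Apply Lemma 1 to the program without outliers, with $\hat L=L^*$ and $J=\emptyset$. This proves the first claim. If $f_0$ is the objective of that program, then any minimizer $L$ with outliers satisfies
$$f_0(L_{\rm in})-kT\le f(L)\le f([L^*;0])=f_0(L^*).$$
The inequality in Lemma 1 gives the second claim. ∎

*Proof of Theorem III.1:* Let $\hat L$ be the claimed minimizer. Its columns on $J$ have group values $(-1,1,-1,1)$, the negative of type II. Its rows satisfy the relation $\nu=(1,1,-1,-1)$, so conditions 1–3 hold. Also $N_0\ge k/5$. Take $\phi_j=3\mu m/10$. Apart from $\eta$, the values (7) for the three clusters are $-\mu/2$, $\mu/4$ and $-\mu/4$, and the value for the outliers is at least $\mu$. These have the required signs, so Lemma 1 applies. ∎

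*Proof of Theorem III.5:* After relabeling and sign changes, $m_1=m_0$, $y_1=\mathbf 1$ and $j\in\mathcal T_m$. Choose a rational $\rho=\ell/s\in(\beta,\alpha)$. Split $\mathcal T_{mm}$ as evenly as possible into $S_0,S_1,\dots,S_s$.

Give $N_z=\lceil k(\rho+\alpha)/(2\alpha)\rceil$ outliers the row $z$ that equals $-1$ on $S_0\cup\{j\}$ and $+1$ elsewhere. Split the remaining outliers evenly into $s$ groups. The row $x_b$ of group $b$ equals $-1$ on the $\ell$ cyclically consecutive sets among $S_1,\dots,S_s$ that start at $S_b$, and $+1$ elsewhere. Every group has size $\Omega(n)$.

Let $\hat L$ consist of the true answers, except that cluster 1 has value $1-2\rho$ at $j$. Checking $\mathcal T_m\setminus\{j\}$, each $S_t$ and $j$ in turn gives
$$\hat L_1+\rho(y_2-z)-\frac1s\sum_bx_b=0.$$
Let $v$ be the common column on $\mathcal T_m\setminus\{j\}$, and $v_t$ the one on $S_t$. Column $j$ equals $(1-\rho)(v+v_0)-\frac1s\sum_{t\ge1}v_t$. Thus conditions 1–3 hold with $J=\{j\}$, and the bound on $|J|$ follows from $\lambda\ge C\sqrt n$.

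Take $\phi_j=m_1(\mu+\eta_{1j})$, so that (7) vanishes for cluster 1. Up to $O(\|\eta\|_\infty)$, it is at least $\mu(1-\rho)$ for cluster 2 and at least $\mu$ for each group $x_b$. For the group $z$ it is
$$-1+\frac{\rho\mu m_1}{N_z}\le-\frac{\alpha-\rho}{\alpha+\rho}.$$
For noisy outliers with $k\ge\alpha m_0$, the term $-1$ becomes $-\mu$ and the bound is multiplied by $\mu$. Lemma 1 applies in both cases. ∎

### C. Failure of Exact Recovery

**Lemma 2.** *Let $L=USV^\top$ be feasible and exact, and let $A-\lambda UV^\top$ be aligned with $L$ on the outlier rows. Suppose that an outlier row $o$ of $L$ is outside the span of the other rows, and let $\gamma$ be row $o$ of $UV^\top$. If more than $\lambda^2(1-\gamma_j^2)$ inliers answer some triplet $j$ wrongly, then no minimizer is exact.*

*Proof:* The alignment makes $L$ optimal among exact matrices. If some minimizer were exact, $L$ would be a minimizer too, so $A-\lambda G$ would be aligned with $L$ for some subgradient $G$. An inlier with $A_{ij}=-L_{ij}$ then has $|\lambda G_{ij}|\ge1$. By (F2), $G_{oj}=\gamma_j$. Column $j$ of $G$ would have norm greater than $1$, contradicting (3). ∎

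For any fixed triplet, w.h.p. at least $rqm/2$ inliers answer it wrongly. In the next two proofs, $g_a$ denotes the row of $UV^\top$ for cluster $a$, so $\|g_a\|\le C/\sqrt n$ by (F1). Also, if $Y_FY_F^\top\succeq\frac12\kappa TI$, then every $v$ in the row space of $Y_F$ satisfies
$$\|v\|_\infty\le C\|Y_Fv\|/n\le C\|v\|/\sqrt n.\tag{8}$$

*Proof of Theorem III.2:* Let $J=\{j\}$, let $x$ be the outlier's row, and take $L=[L^*;x]$. We have $y_1+y_2-y_3-x=2e_j$. The $y_a$ are independent on the columns other than $j$, so $x$ is outside their span.

Since $GL^\top$ is symmetric, $\langle\gamma,y_a\rangle=\langle g_a,x\rangle=O(1)$. By (8) and $|\gamma_j|\le1$, all other entries of $\gamma$ are $O(1/n)$. Hence $1-\gamma_j^2\le C/n$.

Since $GL^\top$ is positive semidefinite, $\langle g_1+g_2-g_3-\gamma,\,2e_j\rangle\ge0$. Thus $\gamma_j\le C/\sqrt n$, and so $\gamma_j<0$. For $\lambda\le cn$, it follows that $x-\lambda\gamma$ is aligned with $x$ and that $\lambda^2(1-\gamma_j^2)<rqm/2$. Lemma 2 applies. ∎

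*Proof of Theorem III.3, part 2:* Assume $y_1=\mathbf 1$. Some column of $Y$ occurs at least $T/2^K$ times. Among its occurrences choose disjoint sets $S_0,S_1,S_2$ of size $t=\lfloor c_1n\rfloor$, and one further column $j$. Let $F$ be the complement of $S_1\cup S_2\cup\{j\}$. Take $c_1$ small enough that this is possible and
$$Y_FY_F^\top\succeq\tfrac12\kappa TI,\qquad t\le\min\{m_0,\ \sigma^2n,\ rqm/20\}.$$

Introduce $p=\lceil C_1\lambda^2/n\rceil$ outliers with each of the rows
$$z_1=\mathbf 1-2\cdot\mathbf 1_{S_1\cup S_2},\qquad z_2=\mathbf 1-2\cdot\mathbf 1_{S_2\cup\{j\}}.$$
The constants $C$ below do not depend on $C_1$. We choose $C_1$ large, and then the constant in (2) small. Split $S_1=S'\cup S''$ so that $\tau=|S'|-|S''|\in[3\lambda,4\lambda]$. Both parts have at least $t/3$ elements. A final outlier $o$ has the row $b=\mathbf 1-2\cdot\mathbf 1_{S'}$.

Minimize $f$ over the exact matrices in which the first $2p$ outliers keep their rows and row $o$ is $x=\mathbf 1-h$, with $h\in[0,2]^T$ supported on $S_1\cup\{j\}$. By convexity and symmetry, some optimum $L=USV^\top$ has $h$ constant on $S'$ and on $S''$. We check the hypotheses of Lemma 2 for this $L$.

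*Step 1: $x$ is outside the span of the other rows.* At $h=0$, row $o$ of any subgradient is $g_1+w$, where $\|w\|\le1$ and $w$ is orthogonal to $(z_2-z_1)/2=\mathbf 1_{S_1}-e_j$. Its sum over $S_1$ has absolute value at most $\sqrt{t/m_1}+1\le2$. Increasing $h$ along $\mathbf 1_{S_1}$ therefore changes $f$ at rate at most $2\lambda-\tau<0$, so $h\ne0$.

A vector supported on $S_1\cup\{j\}$ in the span of the other rows must be a multiple of $\mathbf 1_{S_1}-e_j$. Since $h\ge0$, it is not such a vector. Now (F2) applies, and optimality shows that $b-\lambda\gamma$ is aligned with $x$ on $S_1\cup\{j\}$.

*Step 2: $\|h\|\le C\sqrt p$.* By (3), $h=R(g_1-\gamma)$. Put $\mathcal E=\langle g_1-\gamma,h\rangle\ge0$. The Cauchy–Schwarz inequality for $R$ gives, for every $v$,
$$\langle h,v\rangle^2\le\mathcal E\,v^\top Rv\le\mathcal E\,\|v\|\,\|Lv\|.\tag{9}$$

First let $v=b+(\tau/t)\mathbf 1$ on $S_1$ and $v=0$ elsewhere. It sums to zero, and $\|v\|\le\sqrt t\le\lambda/2$. All rows other than $x$ are constant on $S_1$, so $\|Lv\|=|\langle h,v\rangle|$. Hence (9) yields $|\langle h,v\rangle|\le\lambda\mathcal E/2$. Alignment gives $\langle b-\lambda\gamma,h\rangle\le0$, and therefore
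$$\lambda\mathcal E\le\lambda\langle g_1,h\rangle-\langle b,h\rangle\le\frac{\lambda\|h\|}{\sqrt{m_1}}+\frac{\lambda\mathcal E}{2}+\frac{\tau\|h\|}{\sqrt t}.$$
Thus $\mathcal E\le C\|h\|/\sqrt n$.

Next choose $h'$ supported on $F$ with $Yh'=Yh$ and $\|h'\|\le C\|h\|$, and let $v=h-h'$. Only outlier rows contribute to $Lv$, so $\|Lv\|\le C\sqrt{pn}\,\|h\|$. Now (9) gives $\|h\|^4\le C\sqrt p\,\|h\|^3$, as required. Since $p/t$ is small, we also get $h<2$ on $S_1$.

*Step 3: bounds on $\gamma$.* Let $g'_a$ be the row of $UV^\top$ for $z_a$, so $\|g'_a\|\le p^{-1/2}$. Symmetry of $GL^\top$ gives
$$\langle\gamma,y_a\rangle=\langle g_a,x\rangle=O(1),\qquad\langle\gamma,z_a\rangle=\langle g_1,z_a\rangle-\langle g'_a,h\rangle=O(1).$$
As $|\gamma_j|\le1$, the sums of $\gamma$ over $S_2$ and over $S_1$ are $O(1)$, and so is $Y_F\gamma_F$. By (8) and constancy on $S_2$, the entries of $\gamma$ on $F\cup S_2$ are $O(1/n)$. Hence $b-\lambda\gamma$ is aligned with $x$ there too.

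On $S_1$ we have $x>-1$, so $b-\lambda\gamma\ge0$. This vector is constant on $S'$ and on $S''$, and its sum over $S_1$ is at most $C\lambda$. Its entries there are thus at most $C\lambda/n\le1$, so $|\lambda\gamma|\le2$ on $S_1$. Consequently,
$$\lambda^2(1-\gamma_j^2)\le4t+C\lambda^2/n\le5t<rqm/2.$$

*Step 4: alignment on the other outlier rows.* By (F1) and (8), the entries of $g'_a$ outside column $j$ are $O(1/\sqrt{pn})$. For column $j$, put
$$u_i=\mathbf 1_{S_i}/t,\qquad w=e_j-u_0+u_1-u_2,\qquad d_1=u_0-u_1,\qquad d_2=u_1-u_2.$$
The vector $Lw$ is supported on row $o$, where its absolute value is at most $4$. The vector $Ld_a$ equals $2$ on the rows $z_a$, equals $\pm\langle h,u_1\rangle$ on row $o$, and vanishes elsewhere. With $G=UV^\top$, (3) gives $\langle Gw,Ld_a\rangle=\langle Lw,Gd_a\rangle$. Therefore
$$2p\,|\langle g'_a,w\rangle|\le4\|d_a\|+\langle h,u_1\rangle\|w\|\le C\sqrt{p/n}.$$
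So entry $j$ of $g'_a$ is also $O(1/\sqrt{pn})$, and $\lambda\|g'_a\|_\infty\le C/\sqrt{C_1}\le1$. Thus $z_a-\lambda g'_a$ is aligned with $z_a$, and Lemma 2 completes the proof. ∎

### D. Proof of Theorem III.3, Part 1 (Success)

Assume $y_1=\mathbf 1$. Let $P$ average the inlier rows within clusters, and let $\Pi$ average over each class of equal columns of $Y$. Because $K\le2$, the matrix $\Pi$ is the projection onto the row space of $Y$.

Let $L=USV^\top$ minimize $f$ among feasible exact matrices with $L=L\Pi$. Then $VV^\top=\Pi$, so $G\Pi=UV^\top$ for every subgradient. Optimality shows that $B\Pi-\lambda(UV^\top)_{\rm out}$ is aligned with $L_{\rm out}$.

Each outlier row of $L$ is a combination of the $y_a$ whose coefficients have absolute sum at most $1$. Hence $L_{\rm out}=DL^*$ with $\|D\|_\infty\le1/m_0$ and $\|D\|\le\sqrt{k/m_0}$. Define
$$W_{\rm out}=B(I-\Pi),\qquad W_{\rm in}=(I-P)Z(I-\Pi)-D^\top W_{\rm out}.$$
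Then $L^\top W=0$ and $WV=0$. By (5), $\|W\|\le0.9\lambda+C\sqrt{kT}<\lambda$.

The matrix $\Gamma=A-\lambda UV^\top-W$ is aligned on the outlier rows. By (6) and (F1),
$$\|\Gamma_{\rm in}-\mu L^*\|_\infty\le o(1)+C\lambda/n+2k/m_0<\mu.$$
So (4) shows that every minimizer is exact. The events used do not depend on $B$. ∎

### E. Proof of Theorem III.4 (Entrywise Error)

Assume $y_1=\mathbf 1$ and keep the projection $P$. Let $L$ be a minimizer, with $\Gamma=A-\lambda G$ aligned. Put
$$X=L^*-L_{\rm in},\qquad H=(I-P)G_{\rm in},\qquad E=(I-P)L_{\rm in}=HR.$$
Then $X=PX-E$, and
$$|X_{ij}|\le\|Xe_j\|_1/m_0+|E_{ij}|.\tag{10}$$

*Step 1: variation within clusters.* Alignment and (3) give $\lambda R_{jj}\le\langle Ae_j,Le_j\rangle\le2n$. Hence $\operatorname{tr}R\le2n^2/\lambda$. Also $\|R\|=\|L\|\le n$.

Since $PL_{\rm in}$ has entries in $[-1,1]$, we have $\langle\Gamma_{\rm in},E\rangle\ge0$. Thus $\mathcal E=\langle H,E\rangle=\operatorname{tr}(HRH^\top)$ satisfies
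$$\lambda\mathcal E\le\langle Z,HR\rangle\le\|Z\|\sqrt{\mathcal E\operatorname{tr}R},$$
and so $\mathcal E\le C(n/\lambda)^3$. By Cauchy–Schwarz, $E_{ij}^2\le(HRH^\top)_{ii}R_{jj}$. Therefore
$$\sum_i\max_jE_{ij}^2\le C(n/\lambda)^4=o(n).\tag{11}$$
All but $C\delta^{-2}(n/\lambda)^4$ inliers thus have $\max_j|E_{ij}|\le\delta/2$. Moreover, (6) and (11) give $\langle Ze_j,Xe_j\rangle=o(n)$ uniformly in $j$. Hence
$$\langle A_{\rm in}e_j,Xe_j\rangle=\mu\|Xe_j\|_1+o(n).\tag{12}$$

*Step 2: the error in one column.* For $v\in[-1,1]^{m+k}$ and $w\in\mathbb R^T$, alignment and (3) give
$$\langle Ae_j,v-Le_j\rangle\le\lambda\langle Ge_j,v-Le_j\rangle,\tag{13}$$
$$\langle Ge_j,Lw-Le_j\rangle=e_j^\top Rw-R_{jj}\le\tfrac14w^\top Rw\le n\|w\|^2.\tag{14}$$

For general $K$, take $v=[L^*e_j;L_{\rm out}e_j]$ and $w=Y^\top(YY^\top)^{-1}Ye_j$, so that $\|w\|_\infty\le C/n$. The outlier part of $v-Lw$ has norm at most $C\sqrt k$. Its inlier part is $Xw$, and Proposition 1 gives
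$$\|Xw\|^2\le\|Xw\|_\infty\|Xw\|_1\le C\|X\|_1/n\le Ck.$$
Combining (12)–(14) with $\|Ge_j\|\le1$ yields $\mu\|Xe_j\|_1\le C\lambda\sqrt k+o(n)$.

For $K\le2$, first sum (13) over $j$ with the same choice of $v$. Since $PX$ has rank at most $2$,
$$\mu\|X\|_1-o(n^2)\le\lambda\langle G_{\rm in},PX\rangle-\lambda\mathcal E\le\lambda\|PX\|_*\le C\lambda n.$$
Now let $w$ be the uniform distribution on the $\Omega(n)$ columns of $Y$ that equal column $j$, and use $v=Lw$ in (13). The inlier part of $v-Le_j$ is $Xe_j-Xw$, and the outlier entries have absolute value at most $2$. Therefore
$$\mu\|Xe_j\|_1\le2k+\|Xw\|_1+C\lambda+o(n)\le2k+C\lambda+o(n).$$
With (10), this proves both error bounds.

*Step 3: removing the exceptions.* Let $\lambda=\Omega(n)$, condition on $B$, and fix $\xi>0$. We use a weak regularity partition in the spirit of [12].

The matrix $M=[\mu L^*;B]$ has at most $4/\xi^2$ singular values above $\xi n/2$. Project its columns onto the corresponding left singular space. The projections lie in a ball of radius $\sqrt{2n}$ and bounded dimension, so they can be divided into a bounded number of cells of diameter at most $\xi\sqrt n/2$. The projection $\Pi$ that averages over these cells is independent of $Z$ and satisfies $\|M(I-\Pi)\|\le\xi n$.

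Since $L\Pi$ is feasible, alignment gives
$$\lambda\operatorname{tr}(R(I-\Pi))\le\langle A(I-\Pi),L\rangle\le(\xi n+\|Z\|)\operatorname{tr}R.$$
Thus $\operatorname{tr}(R(I-\Pi))=O(\xi n)$.

For two members $i,i'$ of one cluster, let $z$ and $g$ be the differences of their rows in $Z$ and in $G$. The difference of their rows in $L$ is $Rg$. By Hoeffding's inequality, w.h.p. $\|\Pi z\|^2=O(\log n)$ for all such pairs. Hence
$$z^\top Rz\le2n\|\Pi z\|^2+2\|z\|^2\operatorname{tr}(R(I-\Pi))=(O(\xi)+o(1))\,n^2.$$
Alignment on the two rows gives $\lambda g^\top Rg\le z^\top Rg$, so $g^\top Rg\le z^\top Rz/\lambda^2$. Finally,
$$(L_{ij}-L_{i'j})^2\le R_{jj}\,g^\top Rg=O(\xi)+o(1).$$
For small enough $\xi$ this gives $\|E\|_\infty\le\delta/2$. ∎

## VI. Conclusions and Future Work

Within the stated ranges of $\lambda$, we have found how many outliers the program of [1] tolerates, both for exact recovery and after rounding. The guarantees for two clusters do not extend to three, where one outlier and one rare triplet can prevent exact recovery. Our failure results concern the recovered answers and do not assert that the partition of the users is lost.

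Three questions remain. We have not treated the top of the window of [1], where $\lambda>c\sqrt{mT}$. We have not proved the rounding guarantee for $\lambda=O(n^{3/4})$. Finally, Theorem III.2 and part 2 of Theorem III.3 use error-free outliers, and the corresponding numbers for noisy outliers may be larger.
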